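# Instance-Optimal Estimation of the Effective Dimension from Unlabelled Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A procedure that estimates the effective dimension $\mathcal N(\lambda)$ from unlabelled points has to decide when to stop sampling. We ask how early it can stop at a given marginal distribution, if it must have accuracy $\Delta$ and confidence $1-e^{-u}$ at every marginal. For procedures that see only kernel matrices, the answer is
$$\frac{u}{\lambda\Delta}+\frac{\mathcal V u}{\Delta^2}+\frac{\mathcal W\sqrt u}{\Delta},$$
up to absolute constants and an additive term $\lambda^{-1}\log(e/\lambda)$. Here $\mathcal V$ and $\mathcal W$ measure the first two derivatives of the effective dimension with respect to the marginal. They are not determined by the covariance operator. A single procedure attains the bound for all bounded kernels and all marginals, and the lower bound holds even for procedures designed for the marginal at hand. The additive term is necessary up to logarithmic factors.

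## 1 Introduction

The effective dimension controls the choice of the regularization parameter and the learning rates of regularized least-squares [21], [6]. It depends on the unknown distribution of the inputs. Caponnetto, Rosasco, De Vito and Verri [7] therefore proposed to estimate it from unlabelled data. Their routine `eff_dim` requests larger and larger samples, inspects the kernel matrices, and stops with an estimate meant to have a prescribed accuracy and confidence whatever the marginal is. Later work improved the underlying concentration bounds at a fixed sample size [18], [15], [2].

This paper concerns the stopping problem itself. How many unlabelled points does such a routine need *at a particular marginal*, and can one routine be best at all marginals simultaneously? For the mean of a bounded random variable these questions were settled in [8]. For the effective dimension, a nonlinear functional of an infinite-dimensional operator, they do not seem to have been asked.

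We prove matching upper and lower bounds in the marginal, the regularization parameter, the accuracy and the confidence, up to a fixed start-up cost. The sample size has three parts. The first pays for excluding rare inputs that have not been observed, and the second is the variance of the influence function. The third has no counterpart for means. It can dominate for homogeneous data, and it grows only as the square root of the logarithm of the inverse error probability.

Section 2 formulates the problem and reviews earlier results. Section 3 introduces a debiased version of the empirical effective dimension and shows that its jackknife variance gives a valid error bar. Section 4 states the main theorem, proves the lower bound, describes the optimal procedure, and shows that a start-up cost cannot be avoided.

## 2 Sequential Estimation

Let $K$ be a measurable positive definite kernel on $X$ with separable reproducing kernel Hilbert space $\mathcal H$. We normalize so that $K(x,x)\le1$, and write $K_x=K(\cdot,x)$. Fix $0<\lambda\le1$. For a marginal distribution $\rho$ on $X$ put
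$$T=\int\langle\cdot,K_x\rangle K_x\,d\rho(x),\qquad R=(T+\lambda)^{-1},\qquad \mathcal N=\mathcal N_\rho=\operatorname{Tr}(TR).$$
The empirical effective dimension $\mathcal N_{\mathbf x}$ is the same quantity for the empirical measure of a sample $\mathbf x$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Definition 1** *A procedure draws independent points from the marginal, stops after a random number $\tau$ of them, and returns a real number. It may be randomized. It is $(\Delta,\eta)$-honest if, for every $\rho$, its output is within $\Delta$ of $\mathcal N_\rho$ with probability at least $1-\eta$. It is relatively $(\delta,\eta)$-honest if this holds with $\delta\mathcal N_\rho$ in place of $\Delta$, for every $\rho$ with $\mathcal N_\rho>0$.*

The cost of a procedure at $\rho$ is $\mathbb E_\rho\tau$. An honest procedure may favour one marginal, for instance by first testing whether the data come from it. Our lower bound covers such procedures too.

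### 2.1 Derivatives of the Effective Dimension

Define the kernels
$$\phi(x,y)=\langle K_x,RK_y\rangle,\qquad \psi(x,y)=\lambda\langle RK_x,RK_y\rangle,\qquad W(x,y)=\phi(x,y)\psi(x,y).$$
Write $\psi(x)=\psi(x,x)$ and set
$$\mathcal V=\operatorname{Var}_\rho\psi(x),\qquad \mathcal W^2=\iint W(x,y)^2\,d\rho(x)\,d\rho(y).$$

Both $\phi$ and $\psi$ are bounded by $1/\lambda$. Also $\int\phi(x,y)^2d\rho(y)=\langle K_x,TR^2K_x\rangle\le1/\lambda$, and the same bound holds for $\psi$. By the Schur product theorem and the Schur test,
$$\phi^2,\ \psi^2,\ W\ \text{ are kernels of positive operators on }L^2(\rho)\text{ of norm at most }1/\lambda. \tag{1}$$
We identify such kernels with their integral operators. Since $\int\psi(x)\,d\rho\le\mathcal N$ and $\iint\phi^2\le\mathcal N$, we always have $\mathcal V\le\mathcal N/\lambda$ and $\mathcal W^2\le\mathcal N/\lambda^2$.

Call a function $h$ *admissible* if $|h|\le1/2$ and $\int h\,d\rho=0$. Then $\rho_h=(1+h)\rho$ is a marginal, and
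$$\mathcal N_{\rho_h}-\mathcal N_\rho\le\langle h,\psi\rangle_\rho-\tfrac23\langle h,Wh\rangle_\rho,\qquad \mathrm{KL}(\rho\,\|\,\rho_h)\le\|h\|_\rho^2. \tag{2}$$
To see this, let $T_h$ be the covariance operator of $\rho_h$. The operator $E=R^{1/2}(T_h-T)R^{1/2}$ has norm at most $1/2$, and
$$\mathcal N_{\rho_h}-\mathcal N_\rho=\lambda\operatorname{Tr}\big[R\big(E-E^2(I+E)^{-1}\big)\big]. \tag{3}$$
Moreover $\lambda\operatorname{Tr}(RE)=\langle h,\psi\rangle_\rho$ and $\lambda\operatorname{Tr}(RE^2)=\langle h,Wh\rangle_\rho$, which gives the first inequality. The second follows from $-\log(1+h)\le-h+h^2$.

For $0<\eta\le1/4$ and $u=\log(1/\eta)$ we define
$$\Gamma_\rho(\Delta,\eta)=\frac{u}{\lambda\Delta}+\frac{\mathcal Vu}{\Delta^2}+\frac{\mathcal W\sqrt u}{\Delta},\qquad \Gamma_0=\frac1\lambda\log\frac e\lambda .$$

### 2.2 Earlier Results

For a sample of size $n$, Rudi, Camoriano and Rosasco [18] bound the relative error of $\mathcal N_{\mathbf x}$ by a constant once $n$ is of order $1/\lambda$ up to logarithms. Mücke [15, Proposition 2.1] gives a deviation bound whose leading term has order $\mathcal N/\sqrt{\lambda n}$. Bach [2, Proposition 15] bounds the expected error by $L/\sqrt n+4L^2/n$ plus an exponentially decaying term, where $L$ is the largest leverage $\phi(x,x)$, itself an unknown quantity. These are upper bounds for one estimator at a fixed sample size. Koltchinskii [12] studies bias reduction and minimax rates for smooth functionals of Gaussian covariances. Martinez-Taboada and Ramdas [14] give empirical confidence intervals for the different quantity $\operatorname{Tr}T/\|T\|$.

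The closest result in kind is due to Dagum, Karp, Luby and Ross [8]. They estimate a bounded mean with a number of samples that is optimal, up to a constant, at every distribution. Their bound has a range term and a variance term, which correspond to the first two terms of $\Gamma_\rho$. Second-order terms like our third are familiar from higher-order influence functions [17], and its dependence on $\eta$ resembles that of identity testing [9].

**Remark 1** *The sample size printed in [7, Theorem 2] is proportional to $1/\Delta$. This cannot hold as stated: Step 2 of Section 4.2 shows that order $\Delta^{-2}$ is necessary as $\Delta\to0$ whenever $\mathcal V>0$. We do not use that theorem.*

## 3 Debiased Effective Dimension

Set $\gamma=1/16$ and $q=(1+\gamma\lambda)^{-1}$. For inputs $x_1,\dots,x_m$ let $P_i=\langle\cdot,K_{x_i}\rangle K_{x_i}$, and define
$$G(x_1,\dots,x_m)=\operatorname{Tr}\big[I-(I-\gamma P_1)\cdots(I-\gamma P_m)\big],$$
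with $G=0$ for $m=0$. Expanding the product gives $G=\operatorname{Tr}[(\mathbf U+\gamma^{-1})^{-1}\mathbf K]$, where $\mathbf K$ is the kernel matrix and $\mathbf U$ is its strictly upper triangular part. Kong and Valiant [13] used triangular parts in this way to estimate spectral moments. Products of independent factors are a standard way to estimate an inverse [1].

For a function $Z$ of the operators $P_i$, let $D_jZ=Z-Z|_{P_j=0}$ and $D_S=\prod_{j\in S}D_j$.

**Definition 2** *Let $\mathbf x=(x_i)_{i=1}^n$. Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, and let $M$ be independent of $\pi$ with $\mathrm P[M=m]=(1-q)q^m$ for $m\ge0$. The debiased effective dimension and its jackknife variance are*
$$\widehat{\mathcal N}_{\mathbf x}=\mathbb E_{M,\pi}\,G(x_{\pi(1)},\dots,x_{\pi(M\wedge n)}),\qquad 
\mathcal J_{\mathbf x}=\sum_{i=1}^n\Big(D_i\widehat{\mathcal N}_{\mathbf x}-\frac1n\sum_{j=1}^nD_j\widehat{\mathcal N}_{\mathbf x}\Big)^2 .$$

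Both depend only on the kernel matrix. The next theorem bounds the error of the first and shows that the second reveals the size of this bound.

**Theorem 1** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathbf x$ consist of $n\ge C_0\Gamma_0$ independent points from $\rho$, and put*
$$b_n=\frac1{\lambda n},\qquad s_n^2=\frac{\mathcal V}{n}+\frac{\mathcal W^2}{n^2}.$$
*For every $t\ge1$, each of the following holds with probability at least $1-4e^{-t}$.*

*(1) $|\widehat{\mathcal N}_{\mathbf x}-\mathcal N|\le C_0(\sqrt t\,s_n+tb_n)$.*

*(2) $s_n^2\le C_0(\mathcal J_{\mathbf x}+tb_n^2)$ and $\mathcal J_{\mathbf x}\le C_0(s_n^2+tb_n^2)$.*

### 3.1 Proof

Write $F=\widehat{\mathcal N}_{\mathbf x}$, $b=b_n$ and $B=I-\gamma T$. Note that $\mathbb EM=1/(\gamma\lambda)$ and $I-qB=q\gamma(T+\lambda)$. We take $C_0$ large enough that $n\ge8$ and $q^n\le n^{-2}$.

We begin with deterministic bounds on the differences of $F$ of every order. For a vector $y$ indexed by the $k$-subsets of $\{1,\dots,n\}$, let $|y|$ be its Euclidean norm, and set
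$$\|y\|_*^2=\max_i\sum_{S\ni i}y_S^2,\qquad (Ly)_j=\sum_{S\not\ni j}|y_S\,D_{S\cup\{j\}}F| .$$

**Lemma 2** *For every sample and every $k\ge1$,*
$$\|(D_SF)_{|S|=k}\|_*\le4^{1-k}b,\qquad \max_j\,(Ly)_j\le4^{1-k}b\,\|y\|_*,\qquad |Ly|\le\sqrt k\,4^{1-k}b\,|y| .$$

PROOF. First consider $G(x_1,\dots,x_m)$, with the indices placed on a circle. Let $\Pi_{ij}$ be the ordered product of the factors $I-\gamma P_l$ met strictly between $i$ and $j$ when moving forward. For $i=j$ it contains all the other factors. Put $a_{ij}=\langle K_{x_i},\Pi_{ij}K_{x_j}\rangle$, so that $|a_{ij}|\le1$. If $S=\{i_1,\dots,i_k\}$ in circular order, cyclicity of the trace gives
$$|D_SG|=\gamma^k|a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}| .$$

For $f\in\mathcal H$ we have $\|(I-\gamma P_l)f\|^2\le\|f\|^2-\gamma\langle f,K_{x_l}\rangle^2$. Telescoping around the circle in either direction yields
$$\sum_{j\ne i}a_{ij}^2\le\gamma^{-1},\qquad \sum_{i\ne j}a_{ij}^2\le\gamma^{-1}. \tag{4}$$
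Hence the products of the $a^2$ along all $r$-step paths from a given index sum to at most $\gamma^{-r}$. Dropping the last edge of each cycle, we get
$$\sum_{S\ni j,\ |S|=k}(D_SG)^2\le\gamma^{k+1}. \tag{5}$$

Next split the cycle of $S\cup\{j\}$ into a $k$-step path from $j$ and the edge returning to $j$. By Cauchy–Schwarz,
$$\Big(\sum_{S\not\ni j}|y_SD_{S\cup\{j\}}G|\Big)^2\le\gamma^{k+2}\sum_{i\ne j}a_{ij}^2\sum_{S\ni i}y_S^2 .$$
By (4), the right side is at most $\gamma^{k+1}\|y\|_*^2$, and its sum over $j$ is at most $k\gamma^{k+1}|y|^2$. So the three claims hold for $G$, with $\gamma^{(k+1)/2}=4^{1-k}\gamma$ in place of $4^{1-k}b$.

Now average over $M$ and $\pi$. Let $\mathcal I$ be the random set of indices used. Then $D_SG=0$ unless $S\subset\mathcal I$, and $\mathrm P[j\in\mathcal I]\le\mathbb EM/n=b/\gamma$. The first two claims follow from the triangle inequality. For the third, take $z\in\mathbb R^n$ with nonnegative entries, and let $y_{\mathcal I},z_{\mathcal I}$ be the restrictions to subsets and elements of $\mathcal I$. Then
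$$\langle z,Ly\rangle\le\sqrt k\,4^{1-k}\gamma\;\mathbb E\big[|y_{\mathcal I}||z_{\mathcal I}|\big]\le\sqrt k\,4^{1-k}b\,|y||z|$$
by Cauchy–Schwarz. ∎

Let $\mu=\mathbb E D_1F$, so that $|\mu|\le b$. Put $d_{\{i\}}=D_iF-\mu$, put $d_S=D_SF$ for $|S|\ge2$, and define
$$Q_k=\sum_{|S|=k}d_S^2,\qquad Q=\sum_{k\ge1}Q_k .$$
As in higher-order concentration [4], the fluctuations of each $Q_k$ involve the next one. Lemma 2 allows us to sum the whole hierarchy, so that $Q$ controls its own fluctuations.

We use the modified logarithmic Sobolev inequality [5, Theorem 6.6]. Let $Z$ be a bounded function of independent variables $x_1,\dots,x_n$, and let each $Z^j$ be any function not depending on $x_j$. Then for real $\theta$,
$$\operatorname{Ent}(e^{\theta Z})\le\sum_j\mathbb E\big[e^{\theta Z}\varphi(-\theta(Z-Z^j))\big],\qquad \varphi(v)=e^v-v-1. \tag{6}$$
Here $\operatorname{Ent}Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$.

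**Lemma 3** *Let $Z$ be $F/2$ or $Q_1/(10b)$. For $t>0$, with probability at least $1-2e^{-t}$,*
$$|Z-\mathbb EZ|\le C\big(\sqrt{t\,\mathbb EQ}+tb\big).$$

PROOF. Call $Z$ *regular* if there are $Z^j$, not depending on $x_j$, such that $|Z-Z^j|\le b$ and $\sum_j(Z-Z^j)^2\le Q$. The choice $F^j=F-d_{\{j\}}$ shows that $F/2$ is regular.

The quantity $Q_k^j=\sum_{S\not\ni j,\,|S|=k}(d_S-d_{S\cup\{j\}})^2$ does not depend on $x_j$. With $r_{k,j}=\sum_{S\ni j,\,|S|=k}d_S^2$ we have
$$Q_k-Q_k^j=r_{k,j}-r_{k+1,j}+2\sum_{S\not\ni j,\ |S|=k}d_S\,d_{S\cup\{j\}} .$$
Lemma 2 gives $r_{k,j}\le(2\cdot4^{1-k}b)^2$, and $\sum_jr_{k,j}=kQ_k$. Applying its other two bounds to $y=(d_S)_{|S|=k}$, we find
$$|Q_k-Q_k^j|\le9\cdot16^{1-k}b^2,\qquad \Big(\sum_j(Q_k-Q_k^j)^2\Big)^{1/2}\le5\sqrt k\,4^{1-k}b\sqrt Q .$$
Thus $Q_1/(10b)$ is regular, and summing over $k$ shows that $Q/(10b)$ is regular too.

Since $\varphi(v)\le v^2$ on $[-1,1]$, inequality (6) gives, for every regular $Z$,
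$$\operatorname{Ent}(e^{\theta Z})\le\theta^2\,\mathbb E[Qe^{\theta Z}],\qquad|\theta|\le1/b. \tag{7}$$
Apply this to $Q/(10b)$. The function $\Lambda(v)=\log\mathbb Ee^{vQ}$ then satisfies $(\Lambda(v)/v)'\le100b^2\Lambda'(v)$ for $0<v\le1/(10b^2)$. Integrating from $0$ gives $\Lambda(v)\le2v\,\mathbb EQ$ for $0<v\le1/(200b^2)$.

We conclude as in [3]. The variational formula for entropy gives
$$\mathbb E[2\theta^2Qe^{\theta Z}]\le\operatorname{Ent}(e^{\theta Z})+\Lambda(2\theta^2)\,\mathbb Ee^{\theta Z}.$$
With (7), this yields $\operatorname{Ent}(e^{\theta Z})\le4\theta^2\,\mathbb EQ\;\mathbb Ee^{\theta Z}$ for $|\theta|\le1/(20b)$. Integrating again, $\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le4\theta^2\mathbb EQ$ in this range. Chernoff's bound finishes the proof. ∎

**Lemma 4** *We have $\mathbb EQ\le C(s_n^2+b^2)$ and $\mathbb EQ_1\ge\frac12s_n^2-Cb^2$.*

PROOF. Let $f_k=\mathbb E[D_{\{1,\dots,k\}}F\mid x_1,\dots,x_k]$. Norms of such functions are taken in $L^2(\rho^k)$, and $\mathbb E_j$ denotes integration in $x_j$.

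Condition on the variables in $S$ and take the Hoeffding decomposition of $D_SF$ in the others, as in [10]. Since $(1-\mathbb E_j)D_j=1-\mathbb E_j$, the component indexed by a set $A$ is
$$\prod_{j\in A}(1-\mathbb E_j)\,f_{|S|+|A|}(x_{S\cup A}).$$
Orthogonality of the components gives
$$\mathbb EQ\le n\operatorname{Var}f_1+\sum_{k\ge2}2^k\binom nk\|f_k\|^2,\qquad 
\mathbb EQ_1\ge n\operatorname{Var}f_1+2\binom n2\|f_2\|^2-2b^2. \tag{8}$$
In the second inequality we kept the components with $|A|\le1$ and used $|\mathbb E_2f_2|\le b/(n-1)$. That bound follows from symmetry and Lemma 2 with $k=1$ and $y\equiv1$.

To compute $f_k$, define
$$\Sigma_{m,k}=\gamma^k\sum_{g_0+\dots+g_k=m-k}\operatorname{Tr}[B^{g_0}P_1B^{g_1}\cdots P_kB^{g_k}],$$
where the $g_i$ are nonnegative integers. Summing over the positions that $\pi$ gives to $1,\dots,k$, we obtain
$$\binom nkf_k=(-1)^{k-1}\operatorname{Sym}\,\mathbb E_M\Sigma_{M\wedge n,k}, \tag{9}$$
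where Sym averages over permutations of the $k$ arguments. Without the truncation at $n$, the geometric series sum to
$$w_k:=\mathbb E_M\Sigma_{M,k}=\lambda\operatorname{Tr}[RP_1R\cdots P_kR]=\phi(x_1,x_2)\cdots\phi(x_{k-1},x_k)\,\psi(x_k,x_1).$$
In particular $w_1=\psi(x_1)$ and $w_2=W$. Put $k_0=\frac n2\log(1/q)$, so that $2\le\log n\le k_0\le\gamma/(2b)$.

*Main terms.* Let $A_\phi,A_\psi$ be the operators with kernels $\phi^2,\psi^2$. By (1), for $k\ge2$,
$$\|w_k\|^2=\operatorname{Tr}(A_\psi A_\phi^{k-1})\le\lambda^{2-k}\operatorname{Tr}(A_\psi A_\phi)=\lambda^{2-k}\mathcal W^2 .$$
Using $\binom nk\ge(n/k)^k$ and $2k_0b\le\gamma$, we get
$$\sum_{2\le k\le k_0}2^k\binom nk^{-1}\|w_k\|^2\le\frac{\mathcal W^2}{n^2}\sum_{2\le k\le k_0}4k^2(2kb)^{k-2}\le\frac{C\mathcal W^2}{n^2}. \tag{10}$$

*Truncation error.* Up to sign and relabelling, the $\binom mk$ terms of $\Sigma_{m,k}$ are the conditional expectations $\mathbb E[D_SG\mid x_S]$ for a sample of size $m$. By Cauchy–Schwarz and (5), $\|\Sigma_{m,k}\|^2\le\binom mk m\gamma^{k+1}$. Also $\binom mk/\binom nk\le(em/n)^k$. For $m>n$ and $1\le k\le k_0$,
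$$(m/n)^{(k+1)/2}\le e^{k(m-n)/n}\le q^{-(m-n)/2},$$
and $\mathbb E[\mathbf 1_{M>n}\,q^{-(M-n)/2}]\le2q^n$. Therefore, for these $k$,
$$\binom nk^{-1/2}\|\mathbb E_M\Sigma_{M\wedge n,k}-w_k\|\le4\sqrt{\gamma n}\,(e\gamma)^{k/2}q^n\le2^{-k}b. \tag{11}$$

*High orders.* For $k>k_0$, Jensen's inequality and Lemma 2 give $\binom nk\|f_k\|^2\le\mathbb EQ_k\le n16^{1-k}b^2$. These terms contribute at most $Cn8^{-k_0}b^2\le Cb^2$ to the first bound in (8).

Inserting (9), (10) and (11) in (8) proves the upper bound. The lower bound follows from (8), (9) and (11) with $k=1,2$. ∎

PROOF. [Theorem 1] By independence,
$$\mathbb EF=\sum_{m=1}^nq^m\gamma\operatorname{Tr}(TB^{m-1})=\operatorname{Tr}\big[TR(I-(qB)^n)\big].$$
Hence $|\mathbb EF-\mathcal N|\le q^n/\lambda\le b$, and Item 1 follows from Lemmas 3 and 4.

For Item 2, write $\mathcal J_{\mathbf x}=Q_1-Y^2$, where $Y=n^{-1/2}\sum_id_{\{i\}}$ has mean zero. By Lemma 2, changing one point changes $Y$ by at most $6b/\sqrt n$. The bounded differences inequality gives $Y^2\le18tb^2$ with probability at least $1-2e^{-t}$. With the same probability, Lemmas 3 and 4 give
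$$|Q_1-\mathbb EQ_1|\le Cb\big(\sqrt t\,(s_n+b)+tb\big)\le\tfrac14s_n^2+Ctb^2 .$$
The two bounds of Lemma 4 now imply Item 2. ∎

## 4 Optimal Sample Size at Every Marginal

### 4.1 Main Result

The lower bound needs room for inputs unlike those seen so far.

**Assumption 1** *There are points $z_i\in X$ such that $K(z_i,z_i)=1$ and $K(z_i,x)\to0$ for every $x\in X$.*

This holds for the Gaussian, Laplace and Matérn kernels on $\mathbb R^d$. It is also no restriction for procedures that see only kernel matrices and are honest for every kernel bounded by one, which is the setting of `eff_dim` in [7]. In that case we may simply adjoin such points to $X$. We do not determine the optimal cost for procedures that exploit a known compact domain and a known continuous kernel.

**Theorem 5** *Let $\Delta>0$, $0<\eta\le1/4$ and $u=\log(1/\eta)$.*

*(1) There is a $(\Delta,\eta)$-honest procedure, using only kernel matrices and the same for all kernels, such that for every $\rho$*
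$$\mathbb E_\rho\tau\le C\big(\Gamma_\rho(\Delta,\eta)+\Gamma_0\big).$$

*(2) Suppose that Assumption 1 holds and $\Delta\le1/(20\lambda)$. For every $(\Delta,\eta)$-honest procedure and every $\rho$ with $\mathcal N_\rho\le1/(2\lambda)$,*
$$\mathbb E_\rho\tau\ge c\,\Gamma_\rho(\Delta,\eta)-1/\lambda .$$
*The term $1/\lambda$ can be omitted if $\Delta\le u$.*

*(3) For $0<\delta\le1/10$, both statements hold for relatively $(\delta,\eta)$-honest procedures, with $\Delta=\delta\mathcal N_\rho$ in the bounds.*

Every marginal satisfies $\mathcal N_\rho\le1/(2\lambda)$ for small $\lambda$, because $\lambda\mathcal N\to0$. Under the conditions of Item 2, our procedure costs at most $C(\mathbb E_\rho\tau'+\Gamma_0)$, where $\tau'$ is the stopping time of any honest competitor. If also $\Delta\le u/\log(e/\lambda)$, then $\Gamma_0\le\Gamma_\rho$, and the optimal cost is of order exactly $\Gamma_\rho$.

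**Remark 2** *The covariance operator does not determine the cost. Take the linear kernel on the unit ball of $\ell^2$, with $d\ge10$, $\lambda=1/(2d)$, $\eta$ fixed and $\Delta\le1/\log d$. The following marginals on $\mathbb R^d$ all have $T=I/(2d)$.*

| Marginal | $\mathcal V$ | Order of $\mathcal W$ | Order of the optimal cost |
|---|---|---|---|
| uniform on the sphere of radius $1/\sqrt2$ | $0$ | $d$ | $d/\Delta$ |
| uniform on the points $e_i/\sqrt2$ | $0$ | $d^{3/2}$ | $d^{3/2}/\Delta$ |
| mass $1/2$ at $0$, the rest uniform on the $e_i$ | $d^2/16$ | $d^{3/2}$ | $d^2/\Delta^2$ |

*In the first two cases, expansion (3) shows that $\mathcal N-\mathbb E\mathcal N_{\mathbf x}\sim d(d-1)/(8n)$ as $n\to\infty$. For small $\Delta$, the empirical effective dimension therefore needs order $d^2/\Delta$ points just to bring its bias below $\Delta$.*

### 4.2 Proof of the Lower Bound

The third term of $\Gamma_\rho$ requires a mixture of alternatives. The usual second moment method [11] bounds the divergence of a mixture from $\rho^n$. A bound on the expected stopping time under $\rho$ needs the opposite direction, which the next lemma supplies.

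**Lemma 6** *Let $h$ be a random admissible function, $h'$ an independent copy, and $\bar P=\mathbb E_h\,\rho_h^{\,n}$. Then*
$$\mathrm{KL}(\rho^n\|\bar P)\le\tfrac12\Theta,\qquad \Theta:=\log\mathbb E\exp\big(5n|\langle h,h'\rangle_\rho|\big).$$

PROOF. Let $x_1,\dots,x_n$ be drawn from $\rho$. Put $L_i=\mathbb E_h\prod_{j\le i}(1+h(x_j))$ and $\kappa_i=-\mathbb E\log L_i$. Then $\kappa_n$ is the divergence to be bounded, and it is finite.

Let $\bar h_i$ be the posterior mean of $h$ given $x_1,\dots,x_i$. It is admissible, and $L_{i+1}=L_i(1+\bar h_i(x_{i+1}))$. By (2),
$$0\le\kappa_{i+1}-\kappa_i\le\mathbb E\|\bar h_i\|_\rho^2 .$$
Jensen's inequality for two independent draws from the posterior gives
$$L_i^2\,e^{4n\|\bar h_i\|_\rho^2}\le\mathbb E_{h,h'}\Big[e^{4n\langle h,h'\rangle_\rho}\prod_{j\le i}(1+h(x_j))(1+h'(x_j))\Big].$$
The product has expectation $(1+\langle h,h'\rangle_\rho)^i$ over the sample, so the right side has expectation at most $e^\Theta$. Taking logarithms and using Jensen's inequality again,
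$$4n\,\mathbb E\|\bar h_i\|_\rho^2\le\Theta+2\kappa_i\le\Theta+2\kappa_n .$$
Summing over $0\le i<n$ gives $4\kappa_n\le\Theta+2\kappa_n$. ∎

PROOF. [Theorem 5, lower bounds] Assume $\mathbb E_\rho\tau<\infty$ and let $n=\lfloor4\mathbb E_\rho\tau\rfloor$. Call $\rho'$ *far* if $|\mathcal N_{\rho'}-\mathcal N_\rho|>4\Delta$.

Consider the event that the procedure stops by time $n$ with an output within $\Delta$ of $\mathcal N_\rho$. It has probability at least $1/2$ under $\rho$, and at most $\eta$ under every far marginal. This is also true for relatively honest procedures when $\Delta=\delta\mathcal N_\rho$. By data processing, every mixture $\bar P$ of $n$-fold products of far marginals satisfies
$$\mathrm{KL}(\rho^n\|\bar P)\ge\frac12\log\frac1{4\eta(1-\eta)}\ge\frac u{10}. \tag{12}$$
We treat the three terms of $\Gamma_\rho$ in turn.

*Step 1: unseen inputs.* Let $\varepsilon=10\lambda\Delta\le1/2$. Replacing $T$ by $(1-\varepsilon)T$ lowers the effective dimension by at most $\varepsilon\mathcal N\le5\Delta$. Adding mass $p$ at $z_i$ to a measure with covariance operator $S$ raises it by
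$$\frac{p\lambda\|(S+\lambda)^{-1}K_{z_i}\|^2}{1+p\langle K_{z_i},(S+\lambda)^{-1}K_{z_i}\rangle}.$$
As $i\to\infty$ this tends to $p/(\lambda+p)$, since $S$ is compact and $K_{z_i}\to0$ weakly.

By adding mass $\varepsilon$ in sufficiently many small pieces, one after another, we can gain arbitrarily close to $\varepsilon/\lambda=10\Delta$. This produces a far marginal $\rho'\ge(1-\varepsilon)\rho$, for which $\mathrm{KL}(\rho\|\rho')\le2\varepsilon$. By (12), $n\ge cu/(\lambda\Delta)$.

*Step 2: first order.* If $\lambda\mathcal V<10\Delta$, the second term of $\Gamma_\rho$ is at most ten times the first. Otherwise the function
$$h(x)=-\frac{5\Delta}{\mathcal V}\big(\psi(x)-\mathbb E_\rho\psi\big)$$
is admissible. By (2), $\rho_h$ is far and $\mathrm{KL}(\rho\|\rho_h)\le25\Delta^2/\mathcal V$. Thus $n\ge c\mathcal Vu/\Delta^2$.

*Step 3: second order.* Let $A$ be a large absolute constant and put $\sigma=A\Delta/\mathcal W^2$. If $\lambda\mathcal W<A\sqrt u$, the third term is at most $A$ times the first. So assume $\lambda\mathcal W\ge A\sqrt u$.

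If $\sigma>\lambda^2$, the third term is at most $\lambda\mathcal W^2/(A\Delta)<1/\lambda$. This case cannot occur when $\Delta\le u$, and it is the only source of the subtracted term in the theorem. So assume also $\sigma\le\lambda^2$.

The kernel $W$ has the feature map $x\mapsto R^{1/2}K_x\otimes\sqrt\lambda RK_x$. Keeping finitely many coordinates $\chi_1,\dots,\chi_r$ of this map gives a kernel $\widetilde W(x,y)=\sum_i\chi_i(x)\chi_i(y)$ with
$$0\preceq\widetilde W\preceq W,\qquad \widetilde W(x,x)\le\lambda^{-2},\qquad \mathcal W/2\le\|\widetilde W\|_{\rm HS}\le\mathcal W .$$
Define $\Phi:\mathbb R^r\to L^2(\rho)$ by $\Phi g=\sum_ig_i\chi_i$, so that $\Phi\Phi^*=\widetilde W$. For a standard Gaussian vector $g$ let
$$\xi=\sqrt\sigma\,\Phi g,\qquad h=\frac14\Big(\sin\xi-\int\sin\xi\,d\rho\Big).$$
The function $h$ is admissible and odd in $g$.

We first show that $\rho_h$ is far with probability at least $1/4$. We have
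$$\mathbb E[\sin\xi(x)\sin\xi(y)]=e^{-\sigma(\widetilde W(x,x)+\widetilde W(y,y))/2}\sinh\big(\sigma\widetilde W(x,y)\big).$$
Since $v\sinh v\ge v^2$, it follows that $\mathbb E\langle\sin\xi,\widetilde W\sin\xi\rangle_\rho\ge\sigma\mathcal W^2/(4e)$.

By (1), the map $g\mapsto\sin\xi\in L^2(\rho)$ is $\sqrt{\sigma/\lambda}$-Lipschitz. Apply the Gaussian Poincaré inequality to $\int\sin\xi\,d\rho$ and to $Y=\|\widetilde W^{1/2}h\|_\rho$. This gives
$$(\mathbb EY^2)^{1/2}\ge\frac{\sqrt\sigma}4\Big(\frac{\mathcal W}4-\frac1\lambda\Big),\qquad \operatorname{Var}Y\le\frac{\sigma}{16\lambda^2}.$$
For large $A$, Chebyshev's inequality shows that $Y^2\ge c\sigma\mathcal W^2=cA\Delta>6\Delta$ with probability at least $1/2$. Since $Y$ is even in $g$ and $h$ is odd, with probability at least $1/4$ we also have $\langle h,\psi\rangle_\rho\le0$. In that case $\rho_h$ is far by (2).

Next we bound the overlap of two independent copies $h,h'$. The Maurey–Pisier inequality [16, Theorem 2.2] states that, for a smooth Lipschitz vector-valued map $f$ with $\mathbb Ef(g)=0$ and a continuous convex function $\Psi$,
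$$\mathbb E\Psi(f(g))\le\mathbb E\Psi\big(\tfrac\pi2Df(g)\tilde g\big),$$
where $\tilde g$ is an independent copy of $g$. Applying it to $h$ and then to $h'$ gives
$$\mathbb Ee^{\theta\langle h,h'\rangle_\rho}\le\mathbb E\exp\big(\theta\sigma\langle\tilde g,\Phi^*O\Phi\,\tilde g'\rangle\big).$$
Here $O$ is $\pi^2/64$ times the composition of multiplication by $\cos\xi'$, centring, and multiplication by $\cos\xi$. It is a contraction independent of $\tilde g,\tilde g'$.

The singular values $\nu_i$ of $\Phi^*O\Phi$ therefore satisfy $\nu_i\le1/\lambda$ and $\sum_i\nu_i^2\le\mathcal W^2$. Given $O$, the Gaussian integral equals $\prod_i(1-\theta^2\sigma^2\nu_i^2)^{-1/2}$. Hence
$$\mathbb Ee^{\theta\langle h,h'\rangle_\rho}\le e^{\theta^2\sigma^2\mathcal W^2},\qquad|\theta|\le\lambda/(2\sigma). \tag{13}$$

If $n>\lambda/(20\sigma)$, then $n\ge\mathcal W\sqrt u/(20\Delta)$ and we are done. Otherwise apply (13) with $\theta=\pm10n$. Put $U=5n|\langle h,h'\rangle_\rho|$ and $a=(10n\sigma\mathcal W)^2$. From $(e^U-1)^2\le e^{2U}+e^{-2U}-2$ we get
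$$\log\mathbb Ee^U\le\log\big(1+\sqrt{2(e^a-1)}\big)\le a/2+\sqrt{2a}.$$

Now condition both copies on being far. The conditional expectation of $e^U$ is at most $1+16(\mathbb Ee^U-1)\le(\mathbb Ee^U)^{16}$. Lemma 6 and (12), applied to the conditioned prior, give
$$u/10\le8\big(a/2+\sqrt{2a}\big).$$
Since $u\ge1$, this forces $a\ge cu$, that is, $n\ge c\mathcal W\sqrt u/\Delta$. The three steps and $n\le4\mathbb E_\rho\tau$ prove the lower bounds. ∎

### 4.3 An Optimal Procedure

As in [7], `unlabelled`$(n)$ returns $n$ fresh independent inputs. Let $A$ now be an absolute constant that is sufficiently large in terms of $C_0$.

`certify`$(\lambda,\Delta,\eta)$

- $t=\log(16/\eta)$; $\ n=\lceil A(\Gamma_0+t/(\lambda\Delta))\rceil$; `unlabelled`$(n)\to\mathbf x$
- `while` $\mathcal J_{\mathbf x}>\Delta^2/(At)$ `do` $\{\,n=2n$; `unlabelled`$(n)\to\mathbf x\,\}$
- `unlabelled`$(n)\to\mathbf x$
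- `return` $\widehat{\mathcal N}_{\mathbf x}$

PROOF. [Theorem 5, Item 1] Let $n_j=2^jn_0$ be the size in round $j\ge0$. Let $\Omega_j$ be the event in Item 2 of Theorem 1 for that round, with $4^jt$ in place of $t$. The slack in that statement is the same in every round:
$$4^jt\,b_{n_j}^2=t\,b_{n_0}^2\le\Delta^2/(A^2t).$$
All the $\Omega_j$ hold, except with probability at most $4\sum_je^{-4^jt}\le\eta/2$.

On these events the loop can end only at a size $n$ with $s_n^2\le2C_0\Delta^2/(At)$. Apply Item 1 of Theorem 1 to the final fresh sample. Except with probability $\eta/4$, the error is at most $C_0(\sqrt{2C_0/A}+1/A)\Delta\le\Delta$.

For the cost, let $j^*$ be the first round with $C_0s_{n_j}^2\le\Delta^2/(2At)$. Since $t\le3u$, we have $n_{j^*}\le C(\Gamma_\rho+\Gamma_0)$. For $j\ge j^*$, the event $\Omega_j$ forces the loop to end by round $j$. Ending in round $j$ costs at most $3n_j$ points. Thus
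$$\mathbb E_\rho\tau\le3n_{j^*}+\sum_{j\ge j^*}12\,n_{j+1}e^{-4^jt}\le Cn_{j^*}.$$
In particular the procedure stops almost surely, and so it is honest. ∎

For relative accuracy, we first use the ordinary empirical effective dimension to find the scale of $\mathcal N$.

`certify_rel`$(\lambda,\delta,\eta)$

- $t=\log(16/\eta)$; $\ n=\lceil1/\lambda\rceil$; `unlabelled`$(n)\to\mathbf x$
- `while` $\lambda n\mathcal N_{\mathbf x}<t$ `do` $\{\,n=2n$; `unlabelled`$(n)\to\mathbf x\,\}$
- `return certify`$(\lambda,\delta\mathcal N_{\mathbf x}/8,\eta/2)$

PROOF. [Theorem 5, upper bound in Item 3] In a round of size $n$, put $Z=\lambda n\mathcal N_{\mathbf x}$ and $\zeta=\lambda n\mathcal N$. Let
$$\alpha_i=\Big\langle K_{x_i},\Big(\sum_{j\ne i}P_j+\lambda n\Big)^{-1}K_{x_i}\Big\rangle\le\frac1{\lambda n}\le1 .$$
By the Sherman–Morrison formula, $\mathcal N_{\mathbf x}=\sum_i\alpha_i/(1+\alpha_i)$ and $0\le D_i\mathcal N_{\mathbf x}\le\alpha_i/(1+\alpha_i)$. Hence $0\le D_iZ\le1$ and $\sum_iD_iZ\le Z$. Such a self-bounding variable satisfies $\log\mathbb Ee^{\theta Z}\le(e^\theta-1)\mathbb EZ$ for all real $\theta$ [5, Theorem 6.12].

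Operator convexity of the inverse gives $\mathbb E\alpha_i\ge\mathcal N/n$ and $\mathbb E\mathcal N_{\mathbf x}\le\mathcal N$. So $\zeta/2\le\mathbb EZ\le\zeta$, and Chernoff's bound yields
$$\mathrm P[Z\ge y]\le(e\zeta/y)^y\quad(y\ge\zeta),\qquad \mathrm P[Z\le\zeta/8]\le e^{-\zeta/8}. \tag{14}$$

The values $\zeta_j$ double from round to round. To end the loop with $\mathcal N_{\mathbf x}>8\mathcal N$, some round must have $Z\ge\max(t,8\zeta_j)$. By (14), the rounds with $8\zeta_j\le t$ contribute total probability at most $2e^{-t}$, and so do the others. Since $4e^{-t}+\eta/2\le\eta$, the accuracy guarantee follows.

By the second bound in (14), the loop has expected cost at most $C(1/\lambda+t/(\lambda\mathcal N))$. The same bound shows that its final value satisfies
$$\mathbb E(\mathcal N/\mathcal N_{\mathbf x})^2\le64+\sum_j\zeta_j^2e^{-\zeta_j/8}\le C .$$
Finally, $\Gamma_\rho(\Delta/r,\eta/2)\le2(1+r^2)\Gamma_\rho(\Delta,\eta)$ for all $r>0$. Item 1 now bounds the expected cost of the last call. ∎

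The averages in Definition 2 can be approximated in polynomial time by sampling $M$ and $\pi$, which consumes no further data. We have made no attempt to optimize the running time or the constants.

### 4.4 The Start-up Cost

At coarse accuracy $\Gamma_0$ can dominate $\Gamma_\rho$, and Theorem 5 then does not give optimality within a constant factor. No procedure can have that property in general, as follows from two known results on discrete distributions.

**Proposition 7** *Let $K(x,y)=\mathbf 1_{x=y}$ on $\mathbb N$. For large $k$, set $\lambda=1/(10k)$, $\Delta=k/10$ and $\eta=1/20$. For every $(\Delta,\eta)$-honest procedure there is a marginal at which it costs at least $ck/\log k$, while another $(\Delta,\eta)$-honest procedure costs at most $C\sqrt k\log k$.*

PROOF. Here $\mathcal N_\rho=\sum_x\rho(x)/(\rho(x)+\lambda)$. Consider the marginals whose nonzero masses are at least $1/k$. For them, $\mathcal N_\rho$ is within $k/11$ of the support size. Estimating the support size within $k/5$ with probability $0.9$ over this class requires $ck/\log k$ points [20, Theorem 2]. An honest procedure, cut off at twenty times its supremum cost on the class, is such an estimator. This gives the first bound at some $\rho$ in the class.

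Since $\rho$ has at most $k$ atoms, one can test $\rho'=\rho$ against $\|\rho'-\rho\|_1>1/100$ with $C\sqrt k$ points and error probability $1/3$ [19]. With $C\log k$ repetitions the error probability falls to $k^{-2}$. Return $\mathcal N_\rho$ if the test accepts, and otherwise run `certify`$(\lambda,\Delta,\eta/2)$.

This procedure is honest because $|\mathcal N_{\rho'}-\mathcal N_\rho|\le\|\rho'-\rho\|_1/\lambda$. Under $\rho$, the second branch has probability at most $k^{-2}$ and costs at most $Ck\log k$. This proves the second bound. ∎

Thus the additive term in the comparison $\mathbb E_\rho\tau\le C(\mathbb E_\rho\tau'+\Gamma_0)$ cannot be reduced by more than a factor of order $\log^2(e/\lambda)$. We leave its exact order open.
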